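# Missing Clusters: A Sharp Computational Threshold for Missing Data Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov missing graph (MMG) of Yang and Chen imputes a record one connected cluster of missing variables at a time. We show that, in the worst case over graphical models, no polynomial-time method tolerates a higher missing rate. Let each variable be missing independently with probability $\rho$. Let $\rho_c$ be $1/(\Delta-1)$ for graphs of maximum degree $\Delta$, and the site percolation threshold for grids. Below $\rho_c$, a stabilized MMG is nonparametrically saturated, recovers every Markov law under missing completely at random, and can be learned in polynomial time. Above $\rho_c$, assuming that learning parity with noise is hard, no identifying restriction has all three properties. Moreover, there are models for which no efficient algorithm can impute a typical record, even when it is given the true distribution. Under the noisy XOR assumption, imputation on degree-$\Delta$ graphs remains hard with bounded interactions and constant error per variable. The threshold is purely computational: polynomially many records suffice at every missing rate.

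**Keywords:** imputation, missing data, nonparametric saturation, undirected graph, percolation, computational lower bound

## 1. Introduction

Imputation allows one incomplete data set to serve many analyses. It rests on an identifying restriction, which is often required to be nonparametrically saturated (Robins, 1997): it should extend any observed-data distribution to a full-data distribution without contradicting it. Examples include the complete-case missing value restriction (Little, 1993) and no self-censoring (Sadinle and Reiter, 2017). These restrictions rely on complete cases, which are exponentially rare when many variables are independently missing at a constant rate.

Yang and Chen (2025) proposed a graphical alternative. Their Markov missing graph (MMG) splits the missing variables into connected clusters and imputes each cluster from its observed boundary. Their principle of available information (PAI) fits each submodel to all records in which the cluster and its boundary are observed. They proved that this restriction is saturated and that it recovers a graphical model under missing completely at random (MCAR). The method is local only while the clusters are small. Once the missing variables percolate, one cluster occupies a constant fraction of the record. This raises a basic question: does percolation limit only MMG, or does it limit imputation itself?

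Several related lower bounds are known. Gupta et al. (2024) proved cryptographic hardness of inpainting for a designed mask. Closest to our setting, Kim et al. (2025) gave distributions for which randomly masked tokens are hard to predict. Their main example has unbounded degree and a masking rate tending to one, and it relies on a conjecture from statistical physics. Moitra et al. (2021) studied learning with a fixed set of hidden vertices. Verchand et al. (2026) gave evidence of computational gaps for Gaussian estimation under nonignorable missingness. Sharp transitions in the *interaction strength* are known for sampling (Weitz, 2006; Sly, 2010) and for learning to sample (Risteski and Vuong, 2026). To our knowledge, no earlier result determines the *missing rate* at which imputation in sparse graphical models becomes intractable.

In this paper, we show that this rate is exactly the percolation threshold.

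*Main Results.*

- Below the threshold, a stabilized MMG can be learned in polynomial time from any observed-data distribution, at a dimension-free rate for local quantities (Theorem 1).
- Above the threshold, assuming hardness of learning parity with noise, imputation from a known model is intractable. So is every saturated restriction that recovers Markov laws under MCAR (Theorem 2 and Corollary 3). This is our main contribution.
- Assuming hardness of noisy XOR, efficient imputation above $1/(\Delta-1)$ has constant error per edge and per variable, even with bounded interactions (Theorem 4).
- With unlimited computation there is no threshold (Proposition 5).

*Outline.* Section 2 defines identification rules and the stabilized MMG. Section 3 states the results, Section 4 constructs the hard models, and Section 5 discusses open questions. The proofs are in the Appendix.

### 1.1 Notation and Graph Classes

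Let $G=(V,E)$ have $d$ vertices, and let $X=(X_v)_{v\in V}$, where each $X_v$ takes at most $K$ values. We set $R_v=1$ when $X_v$ is observed. The *record* is $O=(R,X_R)$ and the missing set is $M=\{v:R_v=0\}$. A *missing cluster* is a connected component of the induced subgraph $G[M]$. We write $N_G(s)$ for the outer vertex boundary of a set $s$, and $\bar N_G(s)=s\cup N_G(s)$.

Throughout, the $R_v$ are marginally independent with $P(R_v=0)=\rho\in(0,1)$. Let $\mathcal P_\rho$ be the set of all laws of $O$ with this property. The law of $X_R$ given $R$ is unrestricted. A *Markov law* is a strictly positive distribution $Q$ that is Markov with respect to $G$. It is *pairwise* if it is proportional to a product of edge potentials. We write $P_Q$ for the law of the record under MCAR, that is, when $X\sim Q$ is independent of $R$.

We consider two classes of graphs.

- $\mathcal G_\Delta$ consists of all graphs of maximum degree at most $\Delta\ge3$. Here $\rho_c=1/(\Delta-1)$.
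- $\mathcal L_D$ consists of the cubes in $\mathbb Z^D$, for $D\ge2$. Here $\Delta=2D$, and $\rho_c$ is the critical probability of site percolation on $\mathbb Z^D$ (numerically about $0.593$ for $D=2$).

The quantities $\Delta$, $K$ and $\rho$ are constants. In lower bounds, *efficient* means computable by randomized circuits of polynomial size, which includes all polynomial-time algorithms. Total variation distance is denoted by $\mathrm{TV}$. Bits are added in $\mathbb F_2$.

## 2. Identification Rules

An *identification rule* assigns a law $\Phi_G(P)$ of $(X,R)$ to each graph $G$ in the class and each $P\in\mathcal P_\rho$. We consider three properties.

- **(S) Saturation.** Under $\Phi_G(P)$, the record has law $P$.
- **(R) Recovery.** For every Markov law $Q$, the law of $X$ under $\Phi_G(P_Q)$ is $Q$.
- **(T) Tractability.** There is an algorithm that is given $G$ and $\varepsilon$ and uses $\mathrm{poly}(d,1/\varepsilon)$ time and independent records from $P$. For every $P\in\mathcal P_\rho$, with probability at least $2/3$, it estimates all edge marginals of $X$ under $\Phi_G(P)$ to within $\varepsilon$ in total variation.

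Properties (S) and (R) are the two guarantees that Yang and Chen established for MMG. Property (T) asks only that two-way tables be estimable.

**The stabilized MMG.** For a connected set $s$, define the recipient and donor masses

$$
\pi_s(y)=P\big(s\text{ is a missing cluster},\ X_{N_G(s)}=y\big),
$$

$$
\mu_s(x,y)=P\big(R_{\bar N_G(s)}=1,\ X_s=x,\ X_{N_G(s)}=y\big).
$$

Omitting $x$ denotes summation over $x$. PAI imputes $X_s$ from $\mu_s(x,y)/\mu_s(y)$, which is unstable when there are many recipients and few donors. Fix $\Gamma\ge\max\{1,\rho/(1-\rho)\}$, let $\mathcal X_s$ be the state space of $X_s$, and put

$$
\nu_s(x,y)=\mu_s(x,y)+\frac{\big(\Gamma^{-|s|}\pi_s(y)-\mu_s(y)\big)_+}{|\mathcal X_s|},
\qquad
p_s(x\mid y)=\frac{\nu_s(x,y)}{\nu_s(y)}. \tag{1}
$$

We take $p_s$ to be uniform when $\nu_s(y)=0$. The stabilized MMG imputes the missing clusters independently from the kernels $p_s$. It coincides with MMG and PAI whenever the odds $\pi_s/\mu_s$ are at most $\Gamma^{|s|}$, which includes every MCAR law. Its estimator replaces $P$ in (1) by the empirical distribution of $n$ records.

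## 3. The Percolation Threshold

### 3.1 Below the Threshold

Let $\Phi_S$ be the joint law of $(O,X_S)$ under the stabilized MMG. Let $\hat\Phi_S$ be the corresponding law when a fresh record is completed with the estimated kernels.

**Theorem 1.** *For either graph class, let $\rho<\rho_c$. There are constants $C,\alpha>0$ such that, for every $G$ in the class, every $P\in\mathcal P_\rho$ and every $S\subseteq V$,*

$$
\mathbb E\,\mathrm{TV}(\hat\Phi_S,\Phi_S)\le C|S|\,n^{-\alpha}.
$$

*One may take $\alpha=1/2$ when $\rho$ is small enough. A record can be completed in $O(nd)$ operations, and the stabilized MMG satisfies (S), (R) and (T).*

Taking $S=V$ and $P=P_Q$ shows that polynomially many incomplete records give nearly exact imputations from an unknown Markov law. No bound on its interactions is needed.

### 3.2 Above the Threshold

We use two standard hardness assumptions. Each concerns a random matrix $A\in\mathbb F_2^{m\times\ell}$ and the task of distinguishing $(A,Au+\omega)$ from $(A,b)$. Here $u$ and $b$ are uniform, and $\omega$ has independent $\mathrm{Bernoulli}(\eta)$ entries. The *advantage* of a test is the absolute difference of its two acceptance probabilities.

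- **(A1) Learning parity with noise** (Blum et al., 1993). Let $A$ be uniform and $m=\ell^2$. For each constant $\eta\in(0,1/2)$, every efficient test has advantage smaller than any inverse polynomial in $\ell$.
- **(A2) Noisy XOR** (Feige, 2002; Alekhnovich, 2003). There is an odd $\kappa\ge3$ with the following property. Let each row of $A$ be the sum of $\kappa$ independent uniform standard basis vectors. For each constant $\eta\in(0,1/2)$ and $m=O(\ell)$, every efficient test has advantage $o(1)$.

See Bangachev et al. (2024) for an account of both assumptions. An *imputer* is any algorithm that fills in the missing entries of a record and retains the observed ones.

**Theorem 2.** *Assume (A1). For either graph class, let $\rho>\rho_c$ and $K\ge8^\Delta$.*

*(a) There is a random sequence of pairwise Markov laws $Q$ on graphs in the class, with $d\to\infty$, that can be sampled and evaluated in polynomial time and has the following property. If an efficient imputer receives $Q$ and a record from $P_Q$, its output $\tilde X$ satisfies*

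$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\tilde X\mid Q),\,Q\big)\to1 .
$$

*(b) No identification rule satisfies (S), (R) and (T).*

**Corollary 3.** *Assume (A1), and let $K\ge8^\Delta$ and $\rho\ne\rho_c$. A rule satisfying (S), (R) and (T) exists if and only if $\rho<\rho_c$. Whenever one exists, the stabilized MMG is one.*

Part (a) covers chained equations, random forests and neural imputers alike. Training data cannot help, even if they are complete, because the imputer could have sampled them itself. Part (b) places no locality or independence condition on the rule.

The reason for (b) is as follows. We construct an observed-data law that no efficient test can tell apart from $P_Q$, but whose completions all have different edge marginals from $Q$. Recovery fixes the answer at $P_Q$, while saturation forces a different answer at the second law.

### 3.3 Bounded Interactions

The potentials in Theorem 2 can be as small as an inverse polynomial in $d$, and total variation on the whole record is a demanding criterion. The next result removes both features.

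**Theorem 4.** *Assume (A2), and let $\Delta\ge3$ and $\rho>1/(\Delta-1)$. There are constants $\beta,\varepsilon>0$ and a random sequence of pairwise Markov laws $Q$ on graphs in $\mathcal G_\Delta$, with $d\to\infty$, as follows. Each $Q$ has at most $8^\Delta$ states per variable, has edge potentials in $[\beta,1]$, and can be sampled in polynomial time. Every efficient algorithm that receives $Q$ and a record from $P_Q$ satisfies the following for large $d$.*

*(a) If it returns a completion $\tilde X$, then*

$$
\mathbb E\,\frac1{|E|}\sum_{e\in E}\mathrm{TV}\big(\mathrm{Law}(\tilde X_e\mid Q),\,Q_e\big)\ge\varepsilon .
$$

*(b) If it returns a predictive distribution $\hat q_v$ for each missing entry, then*

$$
\mathbb E\,\frac1d\sum_{v\in M}\mathrm{TV}\big(\hat q_v,\,Q(X_v\in\cdot\mid X_R)\big)\ge\varepsilon .
$$

Thus ordinary two-way tables computed from the imputed data have a constant bias. Generating more imputations does not remove it.

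### 3.4 The Threshold Is Computational

**Proposition 5.** *For every $\rho\in(0,1)$, some rule satisfies (S), (R) and the version of (T) that allows polynomially many records but unlimited running time.*

## 4. Construction of the Hard Models

The model must be fixed before the missing set is drawn. When $\rho$ is near $1/(\Delta-1)$, most variables may be revealed. We therefore store each secret bit as a sum of many shares, and use parity constraints that transmit a bit along *any* path of missing vertices.

Additive shares are a standard protection against leaking circuits (Ishai et al., 2003; Ajtai, 2011). Parity constraints on graphs go back to Tseitin (1968). Browne et al. (2008) used percolating clusters to carry a quantum computation. Here we combine these ideas in a positive Markov law whose masked samples can be simulated exactly from noisy linear equations.

### 4.1 Layouts and Flows

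**Layout.** Take *nodes* $z=(a,t)\in[m]\times[k]$, where $k\ge2$ and $a$ is the *row* of $z$. Each node has a label $i(z)\in[\ell]$ and a coefficient $c_z\in\mathbb F_2$. Let $A_{ai}$ be the sum of $c_z$ over the nodes of row $a$ with label $i$. A *row link* joins consecutive nodes in a row. A *column link* joins lexicographically consecutive nodes among those with a given label.

A *layout* in $G$ assigns disjoint connected vertex sets $B_z$, called *blocks*, to the nodes. It assigns a connected set $B_\lambda\supseteq B_z\cup B_{z'}$ to each link $\lambda=zz'$. Its *regions* are:

- for each row $a$, the union $U_a$ of the sets $B_\lambda$ over its row links;
- for each column link $\lambda$, the set $U_\lambda=B_\lambda$.

We require every vertex to lie in at most three regions. We also choose an *output vertex* $v_a\in B_{(a,1)}$ for each row. Appendix A gives layouts in both graph classes.

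**States.** The state of a vertex $v$ contains a *flow bit* $x_{U,e,v}$ for every region $U\ni v$ and every edge $e$ of $G[U]$ at $v$. It also contains a *share* $w_v$ if $v$ lies in a block, and an *output bit* $o_a$ if $v=v_a$. For each region $U\ni v$, these bits satisfy

$$
\sum_{e\ni v}x_{U,e,v}=\mathrm{src}_U(v), \tag{2}
$$

where the sources are

$$
\mathrm{src}_{U_a}(v)=o_a\mathbf 1\{v=v_a\}+\sum_{z\text{ in row }a}c_zw_v\mathbf 1\{v\in B_z\},
\qquad
\mathrm{src}_{U_{zz'}}(v)=w_v\mathbf 1\{v\in B_z\cup B_{z'}\}.
$$

The constraints (2) are part of the definition of the state space at $v$. This is a vector space of dimension at most $3(\Delta-1)+2$, so it has at most $8^\Delta$ elements. A *configuration* $x$ is an arbitrary element of the product of these spaces.

**Defects.** Let $\mathcal E$ be the set of pairs $f=(U,e)$ with $e$ an edge of $G[U]$. For $e=vv'$, define

$$
(\partial x)_f=x_{U,e,v}+x_{U,e,v'}.
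$$

We say that $x$ has a *defect* at $f$ when this bit is one. For $\zeta\in\mathbb F_2^{\mathcal E}$, put $\sigma_U(\zeta)=\sum_e\zeta_{(U,e)}$. Define the block totals $w_z=\sum_{v\in B_z}w_v$. Summing (2) over a region gives

$$
\sigma_{U_a}(\partial x)=o_a+\sum_{z\text{ in row }a}c_zw_z,
\qquad
\sigma_{U_{zz'}}(\partial x)=w_z+w_{z'}. \tag{3}
$$

In the absence of defects, all blocks with label $i$ have the same total $u_i$, and the output vector is $o=Au$.

**Lemma 6 (Routing).** *Let $H$ be a connected subset of a region $U$. Prescribe sources on $H$ and defects on the edges of $G[H]$, with equal total parity. Then some flow for $U$, supported on $G[H]$, has these defects and satisfies (2) on $H$. Consequently, the linear map $\partial$ is onto.*

Given rates $\eta_f\in(0,1/2)$, our model is

$$
Q(x)=\frac1{|\ker\partial|}\prod_{f\in\mathcal E}\eta_f^{(\partial x)_f}(1-\eta_f)^{1-(\partial x)_f}. \tag{4}
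$$

This is a strictly positive pairwise Markov law. By Lemma 6, it is sampled by drawing independent defects $\xi_f\sim\mathrm{Bernoulli}(\eta_f)$ and then a uniform solution of $\partial X=\xi$. Gaussian elimination does this in polynomial time.

**Example 1.** Let $y_0,y_1,\dots,y_{j+1}$ be a path in a region, with $y_1,\dots,y_j$ missing. At each of these $j$ vertices, flip the two flow bits on the path. The constraints (2) still hold and the record is unchanged. The defect bits on the first and last edges flip, and all others stay the same. A defect can therefore move through a missing cluster without being seen.

### 4.2 Simulating a Masked Record

A *shelter* for a missing set $M$ consists of labels $I\subseteq[\ell]$, rows $J\subseteq[m]$, and a connected set $C_z\subseteq M\cap B_z$ with $|C_z|\ge2$ for each node in a row of $J$. It must satisfy two conditions.

1. Every node with a label in $I$ lies in a row of $J$.
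2. If $\lambda=zz'$ is a row link of a row in $J$, or a column link with a label in $I$, then a path in $M\cap B_\lambda$ joins $C_z$ to $C_{z'}$.

The choice $I=J=\varnothing$ is always a shelter.

For $a\in J$, let $F_a$ be the set of pairs $(U_a,e)$ with $e$ an edge of $G[C_{(a,1)}]$. Fix $f_a\in F_a$, and let

$$
\bar\eta_a=P\Big(\sum_{f\in F_a}\xi_f=1\Big)=\frac12\Big(1-\prod_{f\in F_a}(1-2\eta_f)\Big).
$$

**The simulator** takes $b\in\mathbb F_2^J$ as input. It sets $\zeta_{f_a}=b_a$ and sets the other coordinates in $F_a$ to zero. It draws all remaining $\zeta_f$ independently from $\mathrm{Bernoulli}(\eta_f)$. Finally, it draws a uniform solution $X'$ of $\partial X'=\zeta$.

**Lemma 7 (Simulation).** *Fix $M$ and a shelter.*

*(i) Suppose $b_a=(Au)_a+\omega_a$, where $u$ is supported on $I$ and the $\omega_a$ are independent $\mathrm{Bernoulli}(\bar\eta_a)$. Then $(X'_{V\setminus M},o(X'))$ has the same law as $(X_{V\setminus M},o(X))$ for $X\sim Q$.*

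*(ii) Suppose $b$ is uniform. Then $(o_a(X'))_{a\in J}$ is uniform. If $a\in J$ and $v_a\in C_{(a,1)}$, then $o_a(X')$ is also independent of $X'_{V\setminus M}$.*

Independent flips can raise any known smaller noise rate to $\bar\eta_a$, and they leave a uniform vector uniform. We use this adjustment without further comment.

## 5. Discussion

MMG stops being local when the missing variables percolate. We have shown that this is also where general polynomial-time imputation ends. Beyond this point, a guarantee must use more than the degree bound or grid structure and the Markov property. Gaussianity and weak dependence are examples of such additional structure.

Our lower bounds are conditional on (A1) or (A2). They concern typical records from specially constructed models, so they do not imply that a given data set is hard. We have not treated the critical point $\rho=\rho_c$. The construction uses up to $8^\Delta$ states, and the threshold for Ising models remains open. It would also be useful to determine the threshold for other graph families, such as random regular graphs, and for dependent response indicators.

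## Appendix A. Percolating Layouts

In this appendix, $\tau$-percolation opens each vertex independently with probability $\tau$. Open vertices will be the missing ones.

### A.1 Graphs of Maximum Degree $\Delta$

The next proof adapts the sprinkling argument of Alon, Benjamini and Stacey (2004).

**Lemma 8.** *Let $\rho_0\in(1/(\Delta-1),1)$ and $\tau\in(0,1)$. There are $\theta,c>0$ such that, for every large even $L$, there is a connected graph $B$ with the following properties. It has maximum degree $\Delta$, it satisfies $L\le|B|\le\Delta L$, and it has four disjoint, equally large sets of degree-two vertices, called sockets. Moreover:*

*(i) With probability at least $1-e^{-cL}$, $\rho_0$-percolation on $B$ has a cluster of size at least $\theta|B|$.*

*(ii) Join two copies of $B$ by a perfect matching between one socket of each. Any two fixed vertex sets of size at least $\theta|B|$ are joined by an open path in $\tau$-percolation with probability at least $1-e^{-cL}$.*

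**Proof.** There is $h>0$ with the following property (Bollobás, 1980, 1988). For each $g$ and all large even $L$, some $\Delta$-regular graph $B_0$ on $L$ vertices has girth greater than $2g+1$, and every set $S$ with $|S|\le L/2$ has at least $h|S|$ boundary edges. We choose $g$ at the end.

*Construction.* Choose $\rho_1<\rho_0$ and $\chi>0$ with $(\Delta-1)\rho_1(1-\chi)>1$. On the $(\Delta-1)$-ary tree, open vertices with probability $\rho_1$ and delete edges with probability $\chi$. The root lies in an infinite open cluster with some probability $\theta_0>0$.

Put each edge of $B_0$ into a set $F$ independently with probability $\chi$. By the girth condition, each vertex lies in a $\rho_1$-cluster of $B_0-F$ of size at least $g$ with probability at least $\theta_0$. Also $|F|\ge\chi L$ with probability tending to one. We can therefore fix $F$ so that $|F|\ge\chi L$ and the expected number of such vertices is at least $\theta_0L/2$.

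Subdivide every edge of $F$ once to obtain $B$. Choose four sockets of size $\lfloor\chi L/4\rfloor$ among the new vertices.

*Connecting large sets.* Let $H$ be $B$, or two copies joined as in (ii), and delete a vertex set $T$ from $H$. In each copy this destroys at most $\Delta|T|$ edges of $B_0$. By expansion, the resulting components of size at most $L/2$ contain at most $2\Delta|T|/h$ original vertices in total.

Thus, when $|T|/L$ is small, each copy retains a component containing all but $O(|T|)$ of its vertices. When there are two copies, a matching edge joins these components. It follows that for each $\beta_0>0$ there is $\gamma_0>0$ such that no set of fewer than $\gamma_0L$ vertices separates two sets of size at least $\beta_0L$.

Menger's theorem gives at least $\gamma_0L$ vertex-disjoint paths between such sets. At least half of them have at most $4\Delta/\gamma_0$ vertices. For any $\tau'\in(0,1)$, the probability that $\tau'$-percolation opens none of them is at most

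$$
\exp\big(-(\tau')^{4\Delta/\gamma_0}\gamma_0L/2\big). \tag{5}
$$

The constant $\gamma_0$ does not depend on $g$. This proves (ii) for any fixed $\theta>0$.

*A large cluster.* Call a $\rho_1$-cluster of $B$ a *seed* if it has at least $g$ vertices. Changing one vertex changes the total size of the seeds by at most $\Delta g+1$. By the bounded differences inequality, this total is at least $\theta_0L/4$, except with exponentially small probability.

Add an independent percolation to raise the density to $\rho_0$. Suppose that no resulting cluster has $\theta_0L/12$ vertices. Then the seeds can be split into two families, each of total size at least $\theta_0L/12$, with no open path between them. There are at most $2^{\Delta L/g}$ splits. For large $g$, a union bound using (5) is exponentially small. This proves (i) with $\theta=\theta_0/(12\Delta)$. ∎

Given $\rho>1/(\Delta-1)$, choose $\rho_0\in(1/(\Delta-1),\rho)$ and define $\tau$ by

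$$
(1-\rho_0)(1-\tau)^4=1-\rho.
$$

Use a copy of $B$ as each block $B_z$. Assign its four sockets to the at most four links at $z$. Realize each link $\lambda=zz'$ by a perfect matching between the assigned sockets, and set $B_\lambda=B_z\cup B_{z'}$. This is a layout in a graph of $\mathcal G_\Delta$.

Generate $M$ in each block as the union of five independent *layers*: one $\rho_0$-percolation, and one $\tau$-percolation of the whole block for each socket. Then $M$ is exactly a $\rho$-percolation.

A block *succeeds* if its first layer has a cluster of size at least $\theta|B|$. In that case $C_z$ is a largest such cluster, with ties broken in a fixed way. A link between successful blocks *succeeds* if its own two $\tau$-layers join $C_z$ to $C_{z'}$. Given all first layers, these link events are independent and each has probability at least $1-e^{-cL}$.

### A.2 Grids

We use the following result on supercritical site percolation (Grimmett and Marstrand, 1990; Penrose and Pisztora, 1996). Let $\rho>\rho_c$, let $\theta_\infty>0$ be the density of the infinite cluster, and fix $\epsilon\in(0,1/2)$. There is $c>0$ such that, for large $L$, the following holds with probability at least $1-e^{-cL}$. A cube of side $L$ has exactly one open cluster with more than $\epsilon\theta_\infty L^D$ vertices, and this cluster has at least $(1-\epsilon)\theta_\infty L^D$ vertices.

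Tile $\mathbb Z^D$ by cubes of side $L$, indexed by $j\in\mathbb Z^D$. Let $j^+$ be the cube of side $3L$ centered on tile $j$. We only need the labels $i(a,t)=t$. Let $B_{(a,t)}$ be the tile $(4a,4t,0,\dots,0)$. Let $B_\lambda$ be the union of $j^+$ over the five tiles on the segment joining the two blocks. Every vertex lies in at most one row region and two column regions. We take $G$ to be a smallest cube containing all regions.

Apply the quoted result with $\epsilon=3^{-D}/4$ to all these tiles and their enlargements. When its conclusion holds for each of them, every such tile has a missing cluster of size at least $\theta L^D$, where $\theta=\theta_\infty/2$. For consecutive tiles $j,j'$ on a segment, both clusters lie in the unique large cluster of $j^+$. We therefore obtain a shelter with $I=[\ell]$, $J=[m]$ and $|C_z|\ge\theta|B_z|$. The failure probability is $O(mke^{-cL})$.

## Appendix B. Proofs

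### B.1 Proof of Theorem 1

Property (S) holds by construction. Under MCAR, $\pi_s(y)/\mu_s(y)=(\rho/(1-\rho))^{|s|}$. The correction in (1) then vanishes, and $p_s$ is the conditional law under $Q$. The Markov property gives (R), as in Yang and Chen (2025).

Hats denote empirical versions. Note that $\nu_s(y)=\max\{\mu_s(y),\Gamma^{-|s|}\pi_s(y)\}$. The triangle inequality gives

$$
\begin{aligned}
\nu_s(y)\,\mathrm{TV}\big(p_s(\cdot\mid y),\hat p_s(\cdot\mid y)\big)
&\le\sum_x|\nu_s(x,y)-\hat\nu_s(x,y)|\\
&\le2\sum_x|\mu_s(x,y)-\hat\mu_s(x,y)|+\Gamma^{-|s|}|\pi_s(y)-\hat\pi_s(y)|.
\end{aligned}
$$

By the binomial variance bound and Cauchy–Schwarz, the right side has expectation at most $3(K^{|s|}\nu_s(y)/n)^{1/2}$. We have $\pi_s(y)\le\Gamma^{|s|}\nu_s(y)$ and $\sum_y\pi_s(y)\le\rho^{|s|}$, and $y$ takes at most $K^{\Delta|s|}$ values. A second use of Cauchy–Schwarz yields

$$
\sum_y\pi_s(y)\,\mathbb E\,\mathrm{TV}\big(p_s(\cdot\mid y),\hat p_s(\cdot\mid y)\big)
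\le3n^{-1/2}\big(\rho\Gamma K^{\Delta+1}\big)^{|s|/2}. \tag{6}
$$

Next, the missing cluster of a given vertex has more than $t$ vertices with probability at most $C_1e^{-c_1t}$. For grids, this is the exponential decay of subcritical cluster sizes (see Antunović and Veselić, 2008). For $\mathcal G_\Delta$, explore the cluster one vertex at a time. If it has more than $t$ vertices, then at least $t$ of the first $(\Delta-1)t+1$ newly tested vertices are missing. The Chernoff bound applies because $(\Delta-1)\rho<1$.

At most $(e\Delta)^j$ connected sets of size $j$ contain a given vertex. Put $\Lambda=e\Delta(\rho\Gamma K^{\Delta+1})^{1/2}$. Coupling the two imputations cluster by cluster and using (6), we obtain

$$
\mathbb E\,\mathrm{TV}(\hat\Phi_S,\Phi_S)\le|S|\Big(3n^{-1/2}\sum_{j=1}^t\Lambda^j+C_1e^{-c_1t}\Big).
$$

If $\Lambda<1$, let $t\to\infty$. Otherwise take $t=\lfloor\log n/(4\log(2\Lambda))\rfloor$, so that the sum is at most $n^{1/4}$. This proves the rate.

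One scan of the sample finds the donors and recipients for a cluster $s$ in $O(n|s|)$ operations. A draw from $\hat p_s$ is then either a random donor or a uniform value. To obtain (T), complete a second sample and report its empirical edge marginals. The bound with $S=V$, Markov's inequality and Hoeffding's inequality give the required accuracy from polynomially many records. ∎

### B.2 Proof of Lemma 6

For each prescribed defect, set the flow bit at one end of its edge to one. By the parity assumption, (2) now fails at an even number of vertices of $H$. Pair these vertices and join each pair by a path in $H$. Flip both flow bits of every edge on each path. This repairs (2) and changes no defect.

Now let $\zeta\in\mathbb F_2^{\mathcal E}$. The column links of each label form a path. We can therefore choose shares so that the second identity in (3) holds with $\zeta$ in place of $\partial x$. Choose the outputs so that the first identity holds. Routing separately in each region gives $\partial x=\zeta$. ∎

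### B.3 Proof of Lemma 7

(i) Let $\mathcal N$ be the space of configurations that vanish outside $M$ and have all outputs zero. Write $\mathbf 1_f$ for the unit vector at $f$. Routing in $C_{(a,1)}$ with zero sources shows that

$$
\mathbf 1_f+\mathbf 1_{f_a}\in\partial\mathcal N\qquad\text{for all }f\in F_a. \tag{7}
$$

We also claim that

$$
\sum_{a\in J}(Au)_a\mathbf 1_{f_a}\in\partial\mathcal N. \tag{8}
$$

For each node with $i(z)\in I$, set one share in $C_z$ equal to $u_{i(z)}$. Set all other shares and all outputs to zero.

A column region with a label in $I$ has two equal sources in one connected missing set, so we route them without defects. In a row $a\in J$, all sources and the edge of $f_a$ lie in one connected subset of $M\cap U_a$. The sources sum to $(Au)_a$, so we route them with defect vector $(Au)_a\mathbf 1_{f_a}$. All other regions have zero sources and receive zero flow. This proves (8).

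Couple $\zeta$ with the defect vector $\xi$ of $Q$ by taking them equal outside $\bigcup_aF_a$ and setting $\omega_a=\sum_{f\in F_a}\xi_f$. By (7) and (8), $\zeta+\xi=\partial x^0$ for some $x^0\in\mathcal N$. Translation by $x^0$ maps the uniform law on $\partial^{-1}(\xi)$ to the uniform law on $\partial^{-1}(\zeta)$. It changes neither the observed states nor the outputs.

(ii) For $a\in J$, routing in $U_a$ gives a configuration $x^a$ whose shares are zero, whose only nonzero output is $o_a$, and which satisfies $\partial x^a=\mathbf 1_{f_a}$. Adding $x^a$ to $X'$ has the same effect as flipping $b_a$, so it preserves the law of $X'$. Hence the outputs indexed by $J$ are uniform. If $v_a\in C_{(a,1)}$, we can route inside $C_{(a,1)}$. Then $x^a$ vanishes outside $M$, which gives the independence. ∎

### B.4 Proof of Theorem 2

*Step 1: the model.* Let $A$ be uniform in $\mathbb F_2^{m\times\ell}$, with $m=\ell^2$. Take $k=\ell$, $i(a,t)=t$ and $c_{(a,t)}=A_{at}$. Use the appropriate layout from Appendix A with $L=2\ell$. Then $d$ is polynomial in $\ell$.

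With probability $1-o(1)$, Appendix A provides a shelter with $I=[\ell]$, $J=[m]$ and $|C_z|\ge\theta|B_z|$. Otherwise we use the empty shelter. The missing set and its shelter can be generated efficiently, independently of $A$.

Let $\eta=(1-\rho)/32$, and let $N_B$ be the number of edges in a block. Call $(U_a,e)$ *loud* if $e$ is an edge of $B_{(a,1)}$, and give it the rate $\eta/N_B$. Call all other pairs *quiet*, and give them the rate $|\mathcal E|^{-2}$. Let $Q$ be the law (4).

We have $|F_a|\ge\theta|B_z|-1\ge\theta|B_z|/2$ and $N_B\le\Delta|B_z|/2$. Therefore

$$
\bar\eta_a\ge\eta_0:=\tfrac12\big(1-e^{-2\eta\theta/\Delta}\big),
$$

which is a positive constant.

*Step 2: two indistinguishable record laws.* Generate $M$ and its shelter, run the simulator, and erase the states in $M$. If the input is $Au+\omega$ with noise rate $\eta_0$, raised to $\bar\eta_a$, then Lemma 7(i) shows that the record has law exactly $P_Q$.

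Let $P'$ be the law of the record when the input is uniform. It belongs to $\mathcal P_\rho$. Given $A$, both laws can be sampled efficiently.

For any polynomial $n$, no efficient test that is given $A$ distinguishes $n$ records of $P_Q$ from $n$ records of $P'$ with inverse-polynomial advantage, on average over $A$. Indeed, replace the records one at a time. Some replacement retains a $1/n$ fraction of the advantage. Generating that record from the challenge, and the others directly, would contradict (A1).

*Step 3: a statistic that separates all completions.* Define

$$
W(x)=\#\{\text{quiet defects of }x\}+\frac{\#\{\text{loud defects of }x\}}{4\eta m}.
$$

Under $Q$, the defects are independent. The expected numbers of quiet and loud defects are $o(1)$ and $\eta m$, respectively. Hence

$$
\mathbb E_QW=\tfrac14+o(1),\qquad Q(W<1)\to1. \tag{9}
$$

Suppose $W(x)<1$. Then $x$ has no quiet defects. By (3), its output vector differs from $Au$ in fewer than $4\eta m=(1-\rho)m/8$ places, for some $u$.

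Under $P'$, with probability $1-o(1)$, we have $J=[m]$ and the number $m_0$ of observed output vertices is at least $(1-\rho)m/2$. Given such a missing set and shelter, the observed outputs are uniform by Lemma 7(ii). By Hoeffding's inequality, they are within distance $m_0/4$ of the corresponding entries of some $Au$ with probability at most $2^\ell e^{-m_0/8}$. Thus, uniformly in $A$,

$$
P'(\text{the record has a completion with }W<1)\to0. \tag{10}
$$

*Step 4: part (a).* Run the imputer and test whether $W(\tilde X)<1$. By (10), the test accepts with probability $o(1)$ under $P'$. By Step 2, the same holds under $P_Q$, on average over $A$. Comparison with (9) proves (a).

*Step 5: part (b).* Suppose $\Phi$ satisfies (S), (R) and (T). By (R) and (9), the mean of $W$ under $\Phi_G(P_Q)$ is $1/4+o(1)$. By (S) and (10), its mean under $\Phi_G(P')$ is at least $1-o(1)$.

For large $\ell$, the statistic $W$ is a sum of $|E|$ edge functions with values in $[0,3]$. Property (T) with $\varepsilon=1/(12|E|)$ therefore estimates its mean to within $1/4$, with probability at least $2/3$. Comparing the estimate with $5/8$ distinguishes the two laws with advantage at least $1/3$. This contradicts Step 2. ∎

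### B.5 Proof of Theorem 4

To obtain constant errors, we use blocks of constant size. A constant fraction of them will now fail, so we must find a random XOR instance among those that remain.

*Step 1: the model.* Take $\theta,c$ from Appendix A.1 and $\kappa$ from (A2). Set

$$
k_0=2\kappa^2,\qquad k=2k_0,\qquad \beta_1=\frac{(1-\rho)\theta}{32},\qquad m=\lceil4/\beta_1\rceil\,\ell.
$$

Choose $\delta>0$ sufficiently small in terms of $\theta,\rho,k$, and put $\delta'=\delta/(6k)$. Fix a large even $L$ such that $e^{-cL}\le\delta'$ and $\theta L\ge2$.

Draw all labels independently and uniformly from $[\ell]$, set every $c_z=1$, and use the layout of Appendix A.1. By averaging, some vertex of $B$ lies in the chosen cluster of a successful block with probability at least $\theta(1-\delta')$. Use its copies as the output vertices.

Give all pairs in $\mathcal E$ the same constant rate $\eta$, which will be chosen last. The edge potentials of (4) lie in $[\eta^3,1]$. The quantities $d$, $|E|$ and $|\mathcal E|$ are all of order $m$.

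*Step 2: failure marks that are independent of the labels.* Mark a block as failed if it does not succeed. For a link between successful blocks, mark it as failed if it does not succeed, and add independent failures so that its failure probability, given the first layers, is exactly $\delta'$. Mark every other link as failed independently with probability $\delta'$.

Attach the mark of each link to its earlier node. Give the last node of each label an additional independent mark that fails with probability $\delta'$. Every row now has $3k-1$ marks. All marks are mutually independent, and they are independent of the labels.

Call a row *bad* if one of its marks fails. Each row is bad with probability at most $\delta/2$. With probability $1-o(1)$, there are therefore at most $t=\lceil\delta m\rceil$ bad rows.

*Step 3: the shelter.* Remove the bad rows. Call a label *dead* if it occurs in a removed row, and *live* otherwise. While some remaining row has fewer than $k_0$ nodes with live labels, remove the first such row. Let $J$ be the remaining rows and $I$ the live labels. Every node with a live label lies in a row of $J$, and no row of $J$ is bad. Hence $I$, $J$ and the clusters $C_z$ form a shelter.

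Suppose there are at most $t$ bad rows but at least $2t$ rows are removed. The first $2t$ removed rows contain at most $kt+k_0t=3kt/2$ distinct labels among their $2kt$ nodes. At least $kt/2$ of these nodes thus repeat an earlier label. The probability that any $2t$ rows have this property is at most

$$
\binom m{2t}\,2^{2kt}\Big(\frac{2kt}\ell\Big)^{kt/2}\le\big(C\delta^{k/2-2}\big)^t,
$$

where $C$ does not depend on $\delta$. This tends to zero for small $\delta$. Consequently, with probability $1-o(1)$,

$$
|J|\ge m-2t,\qquad |I|\ge\ell-2kt\ge\ell/2. \tag{11}
$$

Let $\mathcal F$ record the marks, the sets $I$ and $J$, and the positions and values of all dead labels. Changing the other labels arbitrarily within $I$ does not alter any step of the removal process. Given $\mathcal F$, those labels are therefore independent and uniform on $I$.

*Step 4: indistinguishability.* Consider the collection

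$$
\big(\text{labels},\ M,\ \text{shelter},\ X'_{V\setminus M},\ o(X')\big)
$$

under the two inputs of Lemma 7. We call case (i), with $u$ uniform on $\mathbb F_2^I$, the *true experiment*. We call case (ii) the *null experiment*. We claim that every efficient test has advantage $o(1)$ between them.

Otherwise, for infinitely many $\ell$, we can fix an outcome of $\mathcal F$ that satisfies (11) and has conditional advantage bounded below. We build this outcome into a circuit. Take an instance of (A2) on the variables $I$, with noise rate $\eta/k$ and $3km+\ell=O(|I|)$ equations.

Keep $km$ of the equations. Among the others, pair equations that have the same first index, as in Blum et al. (2003). This yields at least $km$ disjoint pairs. The sum of a pair is an equation with $2\kappa-2$ independent uniform indices.

Since $\kappa$ is odd, $\kappa$ and $2\kappa-2$ are coprime. Every integer at least $k_0$ is thus a nonnegative integer combination of them. For each $a\in J$, add unused single equations and pairs to obtain one equation with as many indices as row $a$ has live nodes. Use these indices as the labels of those nodes, and use the right-hand side as $b_a$.

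The labels have the conditional distribution found in Step 3. Different rows use disjoint sets of at most $k$ original equations. Their noise bits are therefore independent, with rates at most $\eta\le\bar\eta_a$. If the original right-hand sides are uniform, then so is $b$, independently of the labels.

Finally, sample the percolation layers given the marks and labels. First sample each block's first layer given its mark. Then sample each link's layers given its mark and the first layers. Unused layers are unconditioned. Each of these tasks has constant size. Running the simulator now reproduces the two experiments given $\mathcal F$, which contradicts (A2).

*Step 5: part (a).* There are at most $(k+1)m$ regions. By (3), the output vector of a configuration is determined by the parities $\sigma_U(\partial x)$ and one block total for each label. The number of output vectors of configurations with at most $\gamma m$ defects is therefore at most

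$$
2^\ell\sum_{j\le\gamma m}\binom{(k+1)m}j\le2^{(1-\rho)m/4},
$$

for a small constant $\gamma>0$ that does not depend on $\eta$. Here we used $\ell\le(1-\rho)m/128$.

By (11), with probability $1-o(1)$, at least $(1-\rho)m/2$ rows of $J$ have an observed output. In the null experiment these bits are uniform. So, with probability $1-o(1)$, every completion has more than $\gamma m$ defects. By Step 4, an efficient imputer also produces more than $\gamma m$ defects with probability $1-o(1)$ in the true experiment.

Choose $\eta$ so that $\eta|\mathcal E|\le\gamma m/2$. The expected defect count of the imputed record then exceeds that under $Q$ by at least $\gamma m/2-o(m)$. Each edge carries at most three defects, and $|E|=O(m)$. This proves (a).

*Step 6: part (b).* Predict each missing output bit by its more likely value under $\hat q_{v_a}$. By the choice of $v_a$ and (11), the expected number of rows with $a\in J$ and $v_a\in C_{(a,1)}$ is at least $\theta m/2$.

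In the null experiment, Lemma 7(ii) shows that the predictor errs with probability $1/2$ on each such row. Apply Step 4 to the test that chooses a uniform row and checks for an error of this kind. In the true experiment, the expected number of errors is then at least

$$
\theta m/4-o(m). \tag{12}
$$

We now bound the Bayes error. Let $X\sim Q$, and let $u_i^*$ be the total of the first block with label $i$, or zero if there is none. By (3), $o_a=(Au^*)_a$ unless there is a defect in $U_a$ or in a column region of one of the labels in row $a$.

Let $n_i$ be the number of nodes with label $i$. Each region has a bounded number of edges, and

$$
\mathbb E\sum_in_i^2\le km+(km)^2/\ell=O(m).
$$

The expected Hamming distance between $o$ and $Au^*$ is thus $O(\eta m)$. For small $\eta$, this distance is at most $\beta_1m$ with probability at least $1-\theta/16$.

Let $\hat u$ minimize the number of disagreements between $A\hat u$ and the observed outputs. Condition on $A$ and $X$, and consider a vector $u$ for which $Au$ differs from $o$ in more than $\theta m/16$ places. Under MCAR, its number of observed disagreements is binomial with mean greater than $2\beta_1m$. By the Chernoff bound, this number is at most $\beta_1m$ with probability at most $e^{-\beta_1m/4}\le e^{-\ell}$.

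A union bound over the $2^\ell$ vectors shows that $A\hat u$ makes at most $\theta m/16$ errors with probability at least $1-\theta/16-o(1)$. The Bayes predictor therefore makes at most $\theta m/8+o(m)$ errors in expectation.

The excess error of a plug-in prediction of a bit is at most twice the total variation error of the predictive distribution. Together with (12), this gives

$$
2\,\mathbb E\sum_{a:\,v_a\in M}\mathrm{TV}\big(\hat q_{v_a},\,Q(X_{v_a}\in\cdot\mid X_R)\big)\ge\theta m/8-o(m).
$$

Since $d=O(m)$, part (b) follows. ∎

### B.6 Proof of Proposition 5

Let $\phi(x)\in\{0,1\}^N$ list the cell indicators of all edge tables, so that $N\le K^2|E|$. For any record law $P$, let $\mathcal C(P)$ be the set of values of $\mathbb E\phi(X)$ over all full laws whose record has law $P$. This set is compact and convex.

Let $t(P)$ be the vector of available-case tables. Its entries are the probabilities that an edge is observed with a given value, divided by $(1-\rho)^2$. For $P\in\mathcal P_\rho$, it lies in $[0,1]^N$. Let $\Pi_P$ be the Euclidean projection onto $\mathcal C(P)$.

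If $P$ arises under MCAR, let $\Phi_G(P)$ be that MCAR full law, which is determined by the complete cases. Otherwise choose any completion of $P$ whose edge marginals are $\Pi_Pt(P)$. This rule satisfies (S) and (R). Its edge marginals equal $\Pi_Pt(P)$ in both cases, because under MCAR the true edge marginals are $t(P)$.

We estimate them by $\Pi_{P_n}t(P_n)$, where $P_n$ is the empirical law. The support function of $\mathcal C(P)$ is

$$
w\longmapsto\mathbb E_P\max_{x\text{ completing }O}\langle w,\phi(x)\rangle .
$$

On the unit sphere, the integrand is bounded by $\sqrt N$ and is $\sqrt N$-Lipschitz in $w$. Apply Hoeffding's inequality on an $n^{-1/2}$-net. This shows that the Hausdorff distance $\delta_n$ between $\mathcal C(P)$ and $\mathcal C(P_n)$ satisfies

$$
\mathbb E\delta_n=O\big(N\sqrt{\log n/n}\big).
$$

Write $t=t(P)$. Adding the variational inequalities for the two projections gives

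$$
\|\Pi_Pt-\Pi_{P_n}t\|^2\le\delta_n\big(\|t-\Pi_Pt\|+\|t-\Pi_{P_n}t\|\big)\le2\delta_n\sqrt N.
$$

Projections are nonexpansive, and $\mathbb E\|t(P_n)-t(P)\|=O(\sqrt{N/n})$. The expected Euclidean error is therefore $O(N^{3/4}(\log n/n)^{1/4})$, uniformly in $P$. Polynomially many records suffice. ∎

## References

Ajtai, M. (2011). Secure computation with information leaking to an adversary. *STOC*.

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Alon, N., Benjamini, I., and Stacey, A. (2004). Percolation on finite graphs and isoperimetric inequalities. *Annals of Probability*, 32.

Antunović, T. and Veselić, I. (2008). Sharpness of the phase transition and exponential decay of the subcritical cluster size for percolation on quasi-transitive graphs. *Journal of Statistical Physics*, 130.

Bangachev, K., Bresler, G., Tiegel, S., and Vaikuntanathan, V. (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

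Blum, A., Furst, M., Kearns, M., and Lipton, R. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.

Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50.

Bollobás, B. (1980). A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9.

Browne, D., Elliott, M., Flammia, S., Merkel, S., Miyake, A., and Short, A. (2008). Phase transition of computational power in the resource states for one-way quantum computation. *New Journal of Physics*, 10.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.

Grimmett, G. and Marstrand, J. (1990). The supercritical phase of percolation is well behaved. *Proceedings of the Royal Society A*, 430.

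Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. *ICML*.

Ishai, Y., Sahai, A., and Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. *CRYPTO*.

Kim, J., Shah, K., Kontonis, V., Kakade, S., and Chen, S. (2025). Train for the worst, plan for the best: Understanding token ordering in masked diffusions. *ICML*. arXiv:2502.06768.

Little, R. J. A. (1993). Pattern-mixture models for multivariate incomplete data. *Journal of the American Statistical Association*, 88.

Moitra, A., Mossel, E., and Sandon, C. (2021). Learning to sample from censored Markov random fields. arXiv:2101.06178.

Penrose, M. and Pisztora, A. (1996). Large deviations for discrete and continuous percolation. *Advances in Applied Probability*, 28.

Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

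Robins, J. M. (1997). Non-response models for the analysis of non-monotone non-ignorable missing data. *Statistics in Medicine*, 16.

Sadinle, M. and Reiter, J. P. (2017). Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika*, 104.

Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.

Tseitin, G. S. (1968). On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic, Part II*.

Verchand, K. A., Pensia, A., Haque, S., and Kuditipudi, R. (2026). High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC*.

Yang, Y. and Chen, Y.-C. (2025). Markov missing graph: A graphical approach for missing data imputation. arXiv:2509.03410.
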